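# Neural Uncertainty Sets Can Beat Every Tractable Method on Log-Concave Data, unless Tensor PCA Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most data-driven uncertainty sets are given in a format, such as a conic program, that guarantees a polynomial-time adversarial problem on every input. Sets defined by neural networks give up this guarantee. We prove that giving it up can be necessary, even when the best uncertainty set is convex and easy to optimize over. Our lower bounds assume the standard conjecture that tensor PCA of order 12 is hard below its algorithmic threshold. We construct random strongly log-concave distributions for which a two-layer ReLU network, computed in polynomial time from samples, covers almost all scenarios. The convex hull of its uncertainty set has asymptotically optimal volume radius, smaller by a constant factor than that of the Euclidean ball. In contrast, no polynomial-time method with guaranteed tractability that covers two thirds of the scenarios improves asymptotically on the ball, either in volume radius or in the worst-case cost of a random decision. For products of these distributions, which are no longer log-concave, the cost ratio exceeds any given constant.

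**Keywords:** Robust optimization; data-driven optimization; neural networks; average-case complexity

## 1 Introduction

A robust optimization model protects a decision against all scenarios in an uncertainty set [5]. If the set has to be derived from historical data, a common approach is to cover a prescribed share of the scenarios as tightly as possible [13]. The available methods use ellipsoids and polyhedra [6, 13], unions of such sets [20], kernel-based support vector clustering [23], learned polyhedra [8] and input-convex neural networks [2, 24]. They share one design principle: whatever the data are, the output has a form over which linear functions can be maximized in polynomial time.

Goerigk and Kurtz [11] dropped this principle. They take the set of scenarios accepted by an unconstrained one-class network [22], prove that optimizing over such sets is NP-hard, and report better robust solutions than with the kernel method of [23]. This leaves open whether the hardness is the price of better sets, or whether some other tractable construction does equally well. The question is sharpest for log-concave data, such as the Gaussian and polyhedral instances in [11]. There the sets of minimum volume are convex, and input-convex networks can approximate every convex set. Moreover, a linear robust problem depends only on the convex hull of its uncertainty set. Thus a non-convex model appears to have nothing to offer.

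In this work we show that, under a standard hardness assumption, this impression is wrong. We give log-concave distributions whose optimal uncertainty set is convex, can be learned in polynomial time, and has an easy adversarial problem. What cannot be done efficiently is to describe a comparable set in any format that *guarantees* tractability.

Several earlier results are related. Gao, Shan, Srinivas and Vijayaraghavan [9] separate proper from improper learning of confidence sets: near-optimal balls are NP-hard to learn, but ellipsoids can compete with them. Their lower bound concerns one class of sets and is overcome by another tractable class; see also [10]. Trade-offs between the tightness and the complexity of convex relaxations are known when the target set is itself intractable [7]. Deciding whether a quartic polynomial is convex is NP-hard [1], but this worst-case result does not exclude a tractable set of nearly the same size. Our lower bound applies to all tractable formats at once and to an easy target. We are not aware of an earlier result of this kind.

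The proof uses computationally quiet planting, which Bandeira, Kunisky and Wein [4] introduced to show that certification problems are hard. The new ingredient is one planted tensor that is quiet from three points of a line. The two outer points look like true scenarios, and their midpoint looks like independent Gaussian noise. A convex set that accepts the former must accept the latter.

*Our contributions are as follows:*

- We define a random family of strongly log-concave distributions. For these, a two-layer network with almost full coverage and a convex hull of asymptotically optimal volume radius can be computed in polynomial time (Theorem 4).
- Assuming that tensor PCA is hard, we prove that on this family the convex hull of the set returned by any tractable method rejects slightly shrunk Gaussian noise at most twice as often as it rejects true scenarios, up to a vanishing error (Theorem 7). The network separates the two almost perfectly.
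- We deduce that tractable methods with coverage at least $2/3$ are asymptotically no better than a Euclidean ball that ignores the data (Corollary 8).
- Under the same assumption, we amplify the gap in worst-case cost to any constant, for data and decisions in tensor product form (Theorem 9).

The results are asymptotic. The constant gain in the log-concave case is small and the polynomials have high degree. Our networks have bias terms and are trained by score matching, not by the loss used in [11].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, $B$ for the unit ball of $\mathbb R^N$ and $\mathbf 1$ for the all-ones vector. The orthogonal projection onto symmetric tensors is denoted by $\operatorname{Sym}$. A standard Gaussian tensor has independent $\mathcal N(0,1)$ entries. We set $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ and $\gamma=\gamma_1$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. The letters $C,C_1$ denote absolute constants.

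Algorithms may be randomized. As usual in average-case reductions, we let them draw Gaussian variables and compute with real numbers. Our reductions can be carried out with polynomially many bits, at a negligible cost in total variation.

### 2.2 Robust Optimization

For an uncertainty set $U\subset\mathbb R^N$, the robust counterpart of a constraint $c^\top x\le b$ is $h_U(x)\le b$, where
$$h_U(x):=\sup_{c\in U}c^\top x .$$
Evaluating $h_U$ is the *adversarial problem*. If scenarios have distribution $\mu$, then $\mu(U)$ is the *coverage* of $U$. Since $h_U=h_{\operatorname{conv}(U)}$, we measure the conservativeness of $U$ by the values $h_U(x)$ and by the volume radius of $\operatorname{conv}(U)$, where
$$\operatorname{vr}(A):=\big(\operatorname{vol}(A)/\operatorname{vol}(B)\big)^{1/N}.$$

**Definition 1.** A *method* is a polynomial-time algorithm that maps $N^{O(1)}$ scenarios to a description of a non-empty bounded set $U$. It is *tractable* if there is a deterministic polynomial-time algorithm that computes $h_U(x)$ to any given number of digits, for every $x$ and every description that the method can return on any input.

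Examples are methods that return polytopes with compact extended formulations, ellipsoids, well-posed semidefinite representations, bounded sublevel sets of input-convex ReLU networks, or unions of polynomially many such sets.

We use three known facts.

**(F1)** A convex function given by an approximate evaluation oracle can be minimized over a convex body in polynomial time, to any given number of digits, if the body is given by a weak membership oracle together with an inner and an outer ball [12, Section 4.3].

**(F2)** A log-concave density with an evaluation oracle, a known mode and polynomially bounded rounding parameters can be sampled in polynomial time up to any inverse polynomial error in total variation [18].

**(F3)** For convex $A\subset\mathbb R^N$ and $r>0$ we have $\gamma(A+rB)\le\gamma(A)+4N^{1/4}r$ [3].

The distance from $y$ to $\operatorname{conv}(U)$ equals $\max_{x\in B}(y^\top x-h_U(x))$. By (F1), for a tractable method we can therefore compute in polynomial time a number $d(y)$ with
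$$|d(y)-\operatorname{dist}(y,\operatorname{conv}(U))|\le 1/N.\tag{1}$$

### 2.3 Neural Uncertainty Sets

The uncertainty set of a network $f$ with center $\bar c$ and radius $R$ is $U_f=\{c:\|f(c)-\bar c\|\le R\}$ [11]. We use networks with two ReLU layers and bias terms. The next lemma is standard.

**Lemma 2.** *Let $p_1,\dots,p_\ell$ be polynomials of bounded degree and let $Q=[-\rho,\rho]^N$. Suppose that $\ell$, $\rho$ and all coefficients are bounded by $N^{O(1)}$. Then a two-layer ReLU network $f$ can be computed in polynomial time such that, with $\bar c=0$ and $R=0$,*
$$\{c\in Q: p_i(c)\le-1\ \forall i\}\subset U_f\subset\{c\in Q: p_i(c)\le0\ \forall i\}.$$

*Proof.* By polarization, a monomial of degree $j$ is a linear combination of the $2^j$ functions $(\pm c_{i_1}\pm\dots\pm c_{i_j})^j$. Replace each univariate power by its piecewise linear interpolant on a grid with $N^{O(1)}$ points. This gives functions $g_i$, affine in polynomially many ReLU neurons, with $|g_i-p_i|\le1/2$ on $Q$. Take the outputs $\max\{g_i+1/2,0\}$ and $\max\{\pm c_j-\rho,0\}$. Then $U_f$ is the set on which all outputs vanish, and both inclusions follow. ∎

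### 2.4 Tensor PCA

Let $G$ be a standard Gaussian tensor of order $k$, and let $v$ be uniform in $\{\pm N^{-1/2}\}^N$. The tensor PCA problem [19] asks to distinguish $G$ from $G+\lambda v^{\otimes k}$. All known polynomial-time algorithms need $\lambda\ge N^{k/4-o(1)}$. This is conjectured to be optimal, and there are matching lower bounds for low-degree polynomials [17] and, for certification, for sums of squares [14]. We need the conjecture only for $k=12$, where the threshold is $N^3$.

**Hypothesis (H).** *For $k=12$ and $\lambda=N^{11/4}$, no polynomial-time algorithm solves tensor PCA with both error probabilities at most $1/10$ for infinitely many $N$.*

For two sequences of random variables we write $X\approx Y$ if the probabilities with which any polynomial-time algorithm accepts them differ by $o(1)$. This relation is transitive and is preserved by polynomial-time maps.

## 3 Uncertainty Sets for Log-Concave Data

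### 3.1 Definition and Properties of the Distributions

Let $a\in(0,1]$ be a small constant and $\kappa:=aN^{-11/2}$. For a tensor $T$ of order 12 define
$$V_T(c):=\tfrac12\|c\|^2-\kappa\langle T,c^{\otimes12}\rangle+\tfrac12\kappa^2\|c\|^{24},$$
and let $\mu_T$ be the distribution with density proportional to $e^{-V_T}$. From now on $T$ is random:
$$T:=G+\kappa\,(c^0)^{\otimes12},$$
where $G$ is a standard Gaussian tensor and $c^0\sim\gamma$ is independent of $G$. By Bayes' formula, $\mu_T$ is the conditional distribution of $c^0$ given $T$. Hence, if $c\sim\mu_T$, then
$$(T,c)\ \text{ has the same distribution as }\ (G+\kappa(c^0)^{\otimes12},\,c^0).\tag{2}$$

Set $t:=(1-a^2)N/2$ and $\Delta:=N^{3/4}$. We call $c$ *typical* if $|V_T(c)-t|\le\Delta$ and $\big|\|c\|^2-N\big|\le\Delta$, and we define
$$K_T:=\{c: V_T(c)\le t+5\Delta,\ \|c\|^2\le N+5\Delta\}.$$

**Lemma 3.** *There are absolute constants $a,\eta>0$ such that w.h.p. $T$ has the following properties.*

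*(i) We have $\nabla^2V_T\succeq I/2$ on $\mathbb R^N$ and $\|\nabla V_T\|\le C\sqrt N$ on $2\sqrt NB$. The coefficients of $V_T$ are bounded by $N^{O(1)}$. In particular, $\mu_T$ is strongly log-concave and $K_T$ is convex.*

*(ii) A scenario $c\sim\mu_T$ is typical with probability $1-o(1)$.*

*(iii) With probability $1-o(1)$, a vector $z\sim\gamma$ satisfies $\operatorname{dist}(z,K_T)\ge6\eta\sqrt N$ and $h_{K_T}(z)\le(1-2\eta)N$.*

*(iv) We have $\operatorname{vr}(K_T)\le(1-\eta)\sqrt N$, and $\operatorname{vr}(K_T)\le(1+o(1))\operatorname{vr}(A)$ for every measurable $A$ with $\mu_T(A)\ge1/2$.*

*Proof.* (i) A net argument shows that w.h.p. $|\langle G,u_1\otimes\dots\otimes u_{12}\rangle|\le C\sqrt N$ for all unit vectors $u_i$. Since $\kappa\|c^0\|^{12}\le2\sqrt N$ w.h.p., the same holds for $T$ with a larger constant. This gives the bounds on the gradient and the coefficients. With $r=\|c\|/\sqrt N$ it also gives
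$$\nabla^2V_T(c)\succeq(1-C_1ar^{10}+a^2r^{22})\,I .$$
If $ar^{12}\ge C_1$, the third term dominates the second. Otherwise $C_1ar^{10}\le C_1^{11/6}a^{1/6}$, which is at most $1/2$ for small $a$.

(ii) By (2) we may evaluate at $c^0$. We have
$$V_T(c^0)=\tfrac12\|c^0\|^2-\tfrac12\kappa^2\|c^0\|^{24}-\kappa\langle G,(c^0)^{\otimes12}\rangle .$$
Up to random errors of order $\sqrt N$, the three terms equal $N/2$, $-a^2N/2$ and $0$. Hence $c$ is typical w.h.p. under the joint distribution of $(T,c)$. Markov's inequality turns this into the statement conditional on $T$.

(iii) As $z$ is independent of $G$ and $c^0$, the term $\kappa\langle T,z^{\otimes12}\rangle$ is of order $\sqrt N$. Thus w.h.p. $V_T(z)=(1+a^2)N/2+o(N)$ and $\|z\|^2=N+o(N)$. So $V_T(z)-V_T(c)\ge a^2N-o(N)$ for all $c\in K_T$. By the gradient bound, $\|z-c\|\ge\rho\sqrt N$ for a constant $\rho\in(0,1]$. Set $\eta=\rho^2/6$. Then $\rho\ge6\eta$ and
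$$z^\top c=\tfrac12\big(\|z\|^2+\|c\|^2-\|z-c\|^2\big)\le(1-3\eta+o(1))N .$$
We again condition on $T$ by Markov's inequality.

(iv) By (iii) and $K_T\subset(1+o(1))\sqrt NB$, the mean of $h_{K_T}$ over the unit sphere is at most $(1-2\eta+o(1))\sqrt N$. By Urysohn's inequality, this mean is an upper bound on $\operatorname{vr}(K_T)$.

Let $Z=\int e^{-V_T}$. Then $\operatorname{vol}(K_T)\le Ze^{t+5\Delta}$. If $\mu_T(A)\ge1/2$, the typical points of $A$ have mass at least $1/4$, so $\operatorname{vol}(A)\ge Ze^{t-\Delta}/4$. The ratio of these bounds is $e^{o(N)}$. ∎

By (ii), the ball of radius $\sqrt{N+\Delta}$ has coverage $1-o(1)$. It does not depend on the data, and it will be our benchmark.

### 3.2 Learning a Network

We estimate $V_T$ by score matching [15]. Its efficiency for polynomial potentials was studied in [21]; we include the short argument needed here.

**Theorem 4.** *There is a polynomial-time algorithm which, given $N^{O(1)}$ independent scenarios from $\mu_T$, computes a two-layer ReLU network $f$ and a set $\hat K$ such that w.h.p. the following holds.*

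*(i) We have $\mu_T(U_f)=1-o(1)$ and $U_f\subset\hat K\subset K_T$. The set $\hat K$ is convex, and its adversarial problem can be solved in polynomial time.*

*(ii) The volume radius of $\operatorname{conv}(U_f)$ is at most $(1-\eta)\sqrt N$. It is within a factor $1+o(1)$ of the minimum over all sets of coverage at least $1/2$.*

*(iii) We have $h_{U_f}(x)\le(1-\eta)\sqrt N$ for all but a fraction $o(1)$ of the unit vectors $x$, and $\gamma_\sigma(\operatorname{conv}(U_f))=o(1)$ for every $\sigma\in[1-\eta,1]$.*

*Proof.* Fix $T$ as in Lemma 3 and write $\mu=\mu_T$. Let $\phi_\alpha$ range over the non-constant monomials of degree at most 24, so that $V_T=\sum_\alpha\theta_\alpha\phi_\alpha$. Integration by parts gives $M\theta=w$, where
$$M_{\alpha\beta}=\mathbb E_\mu[\nabla\phi_\alpha^\top\nabla\phi_\beta],\qquad w_\alpha=\mathbb E_\mu[\operatorname{tr}\nabla^2\phi_\alpha].$$

We claim that all coefficients of a polynomial $p$ of degree at most 23 are bounded by $N^{O(1)}\|p\|_{L^2(\mu)}$. Let $\Omega=\sqrt{2N}B$, so $\mu(\Omega)\ge1/2$. For $\|y\|\le1/N$, the gradient bound shows that $V_T(c+y)$ and $V_T(c)$ differ by at most one for $c\in\Omega$. Therefore
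$$\int_\Omega p(c+y)^2\,d\mu(c)\le e\,\|p\|_{L^2(\mu)}^2 .$$
Each partial derivative of $p$, of any order, involves at most 23 coordinates. By Lagrange interpolation in these coordinates, its value at $c$ is a fixed linear combination of $O(1)$ values $p(c+y)$ with $\|y\|\le1/N$ and coefficients $N^{O(1)}$. Summing over all derivatives, we find a point of $\Omega$ at which all Taylor coefficients of $p$ are bounded by $N^{O(1)}\|p\|_{L^2(\mu)}$. Re-expanding at the origin proves the claim.

Applying the claim to the first derivatives of $\sum_\alpha u_\alpha\phi_\alpha$ gives $M\succeq N^{-O(1)}I$. Since $\mu$ is even and strongly log-concave, its moments of bounded degree are $N^{O(1)}$. By Chebyshev's inequality, polynomially many scenarios give empirical versions $\hat M,\hat w$ with any prescribed inverse polynomial error. For $\hat\theta=\hat M^{-1}\hat w$ we have
$$\hat\theta-\theta=\hat M^{-1}\big((\hat w-w)-(\hat M-M)\theta\big).$$
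Hence we can ensure that w.h.p. $\hat V=\sum_\alpha\hat\theta_\alpha\phi_\alpha$ satisfies $|\hat V-V_T|\le1$ and $\nabla^2\hat V\succeq I/4$ on $2\sqrt NB$.

Take one more scenario $c'$, which is typical w.h.p., and set
$$\hat K:=\{c:\hat V(c)\le\hat V(c')+3\Delta,\ \|c\|^2\le\|c'\|^2+3\Delta\}.$$
Then $\hat K$ is convex and $B\subset\hat K\subset K_T$, so (F1) solves its adversarial problem. Every typical point satisfies both inequalities with slack at least one. Lemma 2 with $\rho=2\sqrt N$ now gives a network with $U_f\subset\hat K$ that accepts all typical points. This proves (i).

Since $\operatorname{conv}(U_f)\subset K_T$, statements (ii) and (iii) follow from Lemma 3(iii) and (iv). For the last claim, note that $\|z-\sigma z\|\le2\eta\sqrt N$ w.h.p. ∎

This algorithm is not tractable in the sense of Definition 1 merely because $\hat K$ is convex here. On other inputs $\hat V$ need not be convex, and then (F1) gives no guarantee. We now show that, under (H), this cannot be repaired.

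### 3.3 Limits of Tractable Methods

The first lemma says that a perturbation is invisible if each of its terms contains a hidden vector at least four times.

**Lemma 5.** *Assume (H) and fix constants $\beta_4,\dots,\beta_{12}$. If $y,g\sim\gamma$ and $G$ are independent, then*
$$\Big(G+\kappa\sum_{j=4}^{12}\beta_j\operatorname{Sym}\big(y^{\otimes(12-j)}\otimes g^{\otimes j}\big),\ y\Big)\approx(G,y).$$

*Proof.* Let $Y$ be an instance of tensor PCA with $\lambda=N^{11/4}$. Since $v^{\otimes12}=(-v)^{\otimes12}$, we may assume that $v_1=N^{-1/2}$. Consider the two linear maps
$$Y\mapsto N^{-1/2}\sum_{i}Y_{\cdots ii},\qquad Y\mapsto Y_{\cdots1}.$$
Both have operator norm one. They send $v^{\otimes j}$ to $N^{-1/2}v^{\otimes(j-2)}$ and $N^{-1/2}v^{\otimes(j-1)}$, respectively. At most four applications lead from order 12 to any order $j\in\{4,\dots,12\}$. After rescaling, we obtain maps $P_j$ of norm at most one, not depending on $v$, with $P_j(v^{\otimes12})=N^{-2}v^{\otimes j}$.

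Draw $y\sim\gamma$, a number $r$ distributed as the norm of a standard Gaussian vector, and a uniformly random orthogonal matrix $O$. Given $v$, the vectors $y$ and $g:=rOv$ are independent standard Gaussians. Define the linear map
$$A(Y):=\frac{\kappa N^2}{\lambda}\sum_{j=4}^{12}\beta_j\,r^j\operatorname{Sym}\big(y^{\otimes(12-j)}\otimes O^{\otimes j}P_j(Y)\big).$$
Then $A(\lambda v^{\otimes12})$ is exactly the perturbation in the statement. Except with exponentially small probability we have $\|y\|,r\le2\sqrt N$. In this case the operator norm of $A$ is $O(\kappa N^8/\lambda)=O(N^{-1/4})$.

Repeat the construction independently $q=\lfloor N^{1/4}\rfloor$ times and stack the maps into one map $\mathbf A$. For large $N$ its norm is at most one. With a fresh standard Gaussian $G'$, compute
$$\mathbf A Y+(I-\mathbf A\mathbf A^\top)^{1/2}G'.$$
Given $v$ and $\mathbf A$, this is standard Gaussian noise, shifted by $\mathbf A(\lambda v^{\otimes12})$ if the spike is present. Pair each block with its vector $y$. Up to a vanishing error in total variation, we obtain $q$ independent copies of the left-hand pair if $Y$ is spiked, and of the right-hand pair otherwise.

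Suppose an algorithm distinguishes the two pairs with advantage $\varepsilon>0$ for infinitely many $N$. We compare its acceptance frequency on our $q$ copies with its frequency on $q$ fresh copies of $(G,y)$, and report a spike if they differ by more than $\varepsilon/2$. For these $N$ both error probabilities tend to zero, which contradicts (H). ∎

The next lemma is the main construction.

**Lemma 6.** *Assume (H) and fix $\sigma\in(0,1)$. Let $\delta=\sqrt{1-\sigma^2}$, let $u,g\sim\gamma$ be independent, and set $c_\pm=\sigma u\pm\delta g$. There is a random tensor $T^*$, which can be sampled in polynomial time together with $u$ and $g$, such that*
$$(T^*,c_+)\approx(T,c),\qquad(T^*,c_-)\approx(T,c),\qquad(T^*,u)\approx(T,z),$$
*where $c\sim\mu_T$, and $z\sim\gamma$ is independent of $T$.*

*Proof.* By Hermite interpolation at the three distinct points $0$ and $\pm\delta/\sigma$, there is a polynomial in $\zeta$ of degree at most 11 that vanishes to order four at $0$ and agrees with $(\sigma\pm\delta\zeta)^{12}$ to order four at $\pm\delta/\sigma$. Homogenizing it to degree 12 gives a binary form $s(\xi,\zeta)$ such that
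$$\zeta^4\ \text{ divides }\ s,\qquad(\delta\xi\mp\sigma\zeta)^4\ \text{ divides }\ s-(\sigma\xi\pm\delta\zeta)^{12}.\tag{3}$$
Its coefficients depend only on $\sigma$. Let $S$ be the symmetric tensor with
$$\langle S,y^{\otimes12}\rangle=s(u^\top y,\ g^\top y)\qquad\text{for all }y\in\mathbb R^N,$$
and set $T^*:=G+\kappa S$.

Put $g_\pm=\delta u\mp\sigma g$. For each sign, the pair $(c_\pm,g_\pm)$ arises from $(u,g)$ by an orthogonal transformation, so it consists of independent standard Gaussians. By (3), there are constants $\beta_j,\beta_j^\pm$ with
$$S=\sum_{j=4}^{12}\beta_j\operatorname{Sym}\big(u^{\otimes(12-j)}\otimes g^{\otimes j}\big)=c_\pm^{\otimes12}+\sum_{j=4}^{12}\beta_j^\pm\operatorname{Sym}\big(c_\pm^{\otimes(12-j)}\otimes g_\pm^{\otimes j}\big).$$

Apply Lemma 5 to the second expression, with $y=c_\pm$, and add the known tensor $\kappa c_\pm^{\otimes12}$ to both sides. This gives $(T^*,c_\pm)\approx(G+\kappa c_\pm^{\otimes12},c_\pm)$. By (2), the latter pair is distributed as $(T,c)$.

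Applied to the first expression, Lemma 5 gives $(T^*,u)\approx(G,u)$. Finally, Lemma 5 with $\beta_{12}=1$ and all other coefficients zero gives $(T,z)\approx(G,z)$. ∎

We can now prove our main result.

**Theorem 7.** *Assume (H) and fix $\sigma\in(0,1)$ and $\varepsilon>0$. Let $U$ be the set returned by a tractable method on independent scenarios from $\mu_T$. Then w.h.p.*
$$1-\gamma_\sigma(\operatorname{conv}(U))\ \le\ 2\big(1-\mu_T(\operatorname{conv}(U))\big)+\varepsilon.\tag{4}$$
*This remains true if the method is also given $T$.*

*Proof.* By Lemma 3(i) and (F2), w.h.p. we can sample from $\mu_T$ in polynomial time, with a total error $o(1)$ over all samples used below. We impose a time limit on the sampler, so that it returns some points for every input tensor. We may thus regard the method as an algorithm whose input is a tensor. By Definition 1, the function $d$ in (1) is available for every input.

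Define
$$\Phi:=2\,\mu_T(\{d>1/N\})-\gamma_\sigma(\{d>3/N\}).$$
Points of $\operatorname{conv}(U)$ satisfy $d\le1/N$. Points with $d\le3/N$ are within distance $4/N$ of $\operatorname{conv}(U)$. Hence (F3) shows that $\Phi\le-\varepsilon+o(1)$ whenever (4) fails.

Estimate $\Phi$ from $N$ fresh samples of each distribution, and let $E$ be the event that the estimate is at most $-\varepsilon/2$. The estimate has error $o(1)$ w.h.p. Therefore
$$\mathbb P[(4)\text{ fails}]\le\mathbb P[E]+o(1),\qquad\mathbb E[\mathbb 1_E\,\Phi]\le-\tfrac\varepsilon2\,\mathbb P[E]+o(1).\tag{5}$$
With fresh $c\sim\mu_T$ and $z\sim\gamma$ we have
$$\mathbb E[\mathbb 1_E\,\Phi]=2\,\mathbb P[E,\ d(c)>1/N]-\mathbb P[E,\ d(\sigma z)>3/N].$$

The set $U$, the function $d$ and the event $E$ are computed in polynomial time from the tensor alone. Run the same computation on $T^*$, and denote probabilities by $\mathbb P^*$. By Lemma 6, the last expression equals, up to $o(1)$,
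$$\mathbb P^*[E,\ d(c_+)>1/N]+\mathbb P^*[E,\ d(c_-)>1/N]-\mathbb P^*[E,\ d(\sigma u)>3/N].\tag{6}$$
If $d(c_+)$ and $d(c_-)$ are both at most $1/N$, then both points are within distance $2/N$ of $\operatorname{conv}(U)$. By convexity, so is their midpoint $\sigma u$, and then $d(\sigma u)\le3/N$. Hence (6) is non-negative. Together with (5) this gives $\mathbb P[E]=o(1)$, which proves the result. ∎

For $\sigma\in[1-\eta,1)$, the network of Theorem 4 makes the left-hand side of (4) tend to one and the right-hand side tend to $\varepsilon$. It thus violates (4) by the largest possible margin.

**Corollary 8.** *Assume (H), fix $\varepsilon\in(0,1)$, and let $U$ be as in Theorem 7. Then w.h.p. either $\mu_T(U)<2/3$, or both of the following hold:*

*(i) $\operatorname{vr}(\operatorname{conv}(U))\ge(1-\varepsilon)\sqrt N$;*

*(ii) $h_U(x)\ge(1-\varepsilon)\sqrt N$ for all but a fraction $o(1)$ of the unit vectors $x$.*

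*Proof.* Let $\sigma=1-\varepsilon/2$ and $A=\operatorname{conv}(U)$. If $\mu_T(U)\ge2/3$, then (4) with error $1/12$ gives $\gamma_\sigma(A)\ge1/4$.

Outside a set of $\gamma_\sigma$-measure $o(1)$, the density of $\gamma_\sigma$ is at most $(2\pi e\sigma^2)^{-N/2}e^{o(N)}$. Since $\operatorname{vol}(B)^{1/N}=(1+o(1))\sqrt{2\pi e/N}$, we obtain $\operatorname{vr}(A)\ge(\sigma-o(1))\sqrt N$.

By Gaussian concentration, $y\sim\gamma_\sigma$ satisfies $\operatorname{dist}(y,A)\le N^{1/4}$ w.h.p. Then
$$h_U(y/\|y\|)\ge\|y\|-N^{1/4}=(\sigma-o(1))\sqrt N,$$
and $y/\|y\|$ is uniform on the sphere. ∎

As an example, consider the constraint $c^\top x\le(1-\eta/2)\sqrt N$. Almost all unit vectors $x$ are robust feasible for the network. For a tractable method with coverage at least $2/3$, almost none are.

The corollary also applies to the procedure used in the experiments of [11], which keeps only the convex pieces of $U_f$ whose activation pattern occurs in the training data. A union of polynomially many bounded pieces is tractable. On our distributions, this restriction of a network trained in polynomial time must therefore either lose coverage or lose the advantage over the ball.

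Note that for log-concave data the gap in volume radius cannot exceed an absolute constant. Indeed, by the slicing theorem [16], a suitably scaled covariance ellipsoid is always within a constant factor of the optimum.

## 4 Amplifying the Gap

We now drop log-concavity and make the gap in worst-case cost arbitrarily large. There is still a good convex set that is easy to learn and to optimize over.

Fix $L\in\mathbb N$ and a constant $b\ge2$. Let $T_1,\dots,T_L$ be independent copies of the tensor from Section 3.1 in dimension $n$, and let $N=Ln+n^L$. Scenarios and decisions in $\mathbb R^N$ are
$$c=\Big(c^1,\dots,c^L,\ \bigotimes_{l=1}^L(b\mathbf 1+c^l)\Big),\qquad x=\Big(0,\dots,0,\ \bigotimes_{l=1}^L(b\mathbf 1+z^l)\Big),$$
with independent $c^l\sim\mu_{T_l}$ and $z^l\sim\mathcal N(0,I_n)$. Let $\nu$ be the distribution of $c$ given the tensors, and set $\Lambda:=((b^2+1)n)^L$.

**Theorem 9.** *There are absolute constants $b$ and $\vartheta<1$ such that the following holds for every fixed $L$.*

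*(i) From $N^{O(1)}$ scenarios one can compute in polynomial time a two-layer ReLU network $f$ and a set $\mathcal K$ with the following properties w.h.p. The set $\mathcal K$ is convex, and its adversarial problem can be solved in polynomial time. Both $U_f$ and $\mathcal K$ have coverage $1-o(1)$, and $h_{U_f}(x)$ and $h_{\mathcal K}(x)$ are at most $\vartheta^L\Lambda$.*

*(ii) Assume (H). The set $U$ returned by any tractable method satisfies*
$$\mathbb P[h_U(x)\ge\Lambda/2]\ge\mathbb E[\nu(U)]-o(1).$$

*Proof.* (i) Apply Theorem 4 to each block to obtain convex sets $\hat K_l\subset K_{T_l}$, and let
$$K_l':=\{y\in\hat K_l:|\mathbf 1^\top y|\le n^{3/4}\}.$$
By (2), $c^l$ is standard Gaussian when averaged over $T_l$. So w.h.p. it satisfies the inequalities defining $K_l'$ with slack at least one. Put $w^l=b\mathbf 1+z^l$. By Lemma 3(iii), w.h.p. all $y\in K_l'$ satisfy
$$0\le(w^l)^\top(b\mathbf 1+y)\le(b^2+1-2\eta+o(1))\,n.\tag{7}$$
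We set $\vartheta:=1-\eta/(b^2+1)$.

For the network, denote the last block of a point by $Y$. Apply Lemma 2, on a cube containing all typical scenarios, to the inequalities defining the sets $K_l'$ and to
$$\pm N\Big(Y_{i_1\dots i_L}-\prod_l(b+c^l_{i_l})\Big)-1\le0\qquad\text{for all }i_1,\dots,i_L .$$
The resulting set has coverage $1-o(1)$. By (7), w.h.p.
$$h_{U_f}(x)\le\big((b^2+1-2\eta+o(1))n\big)^L+\|x\|_1/N\le\vartheta^L\Lambda .$$

For the convex set, let $y_-$ denote the coordinatewise negative part of $y$. Let $\omega^2=2\,\mathbb E[(b+g)_-^2]$ for a scalar standard Gaussian $g$, and note that $b\omega\to0$ as $b\to\infty$. W.h.p. both $(b\mathbf 1+c^l)_-$ and $w^l_-$ have norm at most $\omega\sqrt n$. Define
$$D_l:=\{p\in\mathbb R^n:\ \exists\,y\in K_l',\ \|e\|\le2\omega\sqrt n\ \text{ with }\ |p_i|\le b+y_i+e_i\ \forall i\}.$$
This is a bounded convex set which contains $[-b,b]^n$ and is invariant under sign changes of the coordinates. Hence it is the unit ball of a norm $\|\cdot\|_{D_l}$ that is monotone in the absolute values of the coordinates.

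Choosing $e=2(b\mathbf 1+c^l)_-$ shows that $b\mathbf 1+c^l\in D_l$ w.h.p. The vector of absolute values of $w^l$ equals $w^l+2w^l_-$. Together with (7), this gives
$$h_{D_l}(w^l)\le\big(b^2+1-2\eta+Cb\omega+o(1)\big)n\le\vartheta(b^2+1)n$$
once $b$ is a sufficiently large constant.

Define norms on tensors of order $l$ recursively by $\|\cdot\|_{(1)}=\|\cdot\|_{D_1}$ and
$$\|Y\|_{(l)}:=\big\|\big(\|Y_{\cdots i}\|_{(l-1)}\big)_{i=1}^n\big\|_{D_l}.$$
These are norms by monotonicity. Induction on $l$ gives
$$\Big\|\bigotimes_lp^l\Big\|_{(L)}=\prod_l\|p^l\|_{D_l},\qquad\Big\langle Y,\bigotimes_lw^l\Big\rangle\le\|Y\|_{(L)}\prod_lh_{D_l}(w^l).$$
Hence $\mathcal K:=\hat K_1\times\dots\times\hat K_L\times\{Y:\|Y\|_{(L)}\le1\}$ has coverage $1-o(1)$ and satisfies $h_{\mathcal K}(x)\le\vartheta^L\Lambda$. Evaluating $\|\cdot\|_{D_l}$ is a convex program, and the recursion has constant depth. So (F1) solves the adversarial problem over $\mathcal K$ in polynomial time.

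(ii) Choose $\sigma<1$ with $\sigma^L\ge0.9$, and take $L$ independent copies $(T_l^*,u^l,c_+^l)$ of the variables in Lemma 6. Build a scenario $c^*$ from the vectors $c_+^l$ and a decision $x^*$ from the vectors $u^l$. All distributions in Lemma 6 can be sampled in polynomial time. Replacing one block at a time therefore shows
$$(T_1^*,\dots,T_L^*,c^*)\approx(T_1,\dots,T_L,c),\qquad(T_1^*,\dots,T_L^*,x^*)\approx(T_1,\dots,T_L,x).$$

As in Theorem 7, regard the method as an algorithm on tensors, and run it on $T_1^*,\dots,T_L^*$. By the first relation, $d(c^*)\le1/N$ holds with probability at least $\mathbb E[\nu(U)]-o(1)$. Moreover, w.h.p.
$$(x^*)^\top c^*=\big((b^2+\sigma+o(1))n\big)^L\ge(0.9-o(1))\Lambda,\qquad\|x^*\|^2=(1+o(1))\Lambda .$$
On the intersection of these events,
$$h_U(x^*)\ge(x^*)^\top c^*-2\|x^*\|/N\ge0.8\Lambda .$$
We can test in polynomial time whether an approximation of $h_U(x^*)$ with error at most one exceeds $0.7\Lambda$. By the second relation, this test succeeds with probability at least $\mathbb E[\nu(U)]-o(1)$ on the original tensors and $x$. Success implies $h_U(x)\ge\Lambda/2$. ∎

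Thus, under (H), a tractable method with expected coverage $90\%$ is worse than the network by a factor of at least $\vartheta^{-L}/2$ with probability at least $0.9-o(1)$. This factor is unbounded in $L$.

## 5 Conclusions

We compared neural uncertainty sets with all polynomial-time methods whose output format guarantees a tractable adversarial problem. If tensor PCA is hard, there are strongly log-concave distributions on which a network finds a set of asymptotically optimal volume radius, while no tractable method with coverage at least $2/3$ improves on a fixed ball. Without log-concavity, the ratio of worst-case costs can be any constant. In both cases a good convex set exists and is easy to optimize over. The obstacle is that an efficient algorithm cannot verify this. Unconstrained networks can therefore have an advantage over input-convex networks and conic models even when the truth is convex.

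Our results concern sets that cover future scenarios. They do not restrict methods that only seek a probabilistic guarantee for a single decision, and they do not show that the training loss of [11] finds the networks constructed here. Three questions remain open. The first is the smallest degree of the potential at which the separation occurs. The second is how large the constant gap for log-concave data can be. The third is whether an unconditional lower bound holds for the size of linear or semidefinite descriptions.
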